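# Complexity of ITL model checking with elementary cost in the formula: a conditional trichotomy for the fragments of HS

Claude

*Autonomous unpublished manuscript*

*Abstract*—LTL model checking is PSPACE-complete, yet it takes time linear in the Kripke structure and only exponential in the formula. Molinari, Montanari, and Peron proved that the fragment $\mathsf{A\bar A\bar B\bar E}$ of the interval logic HS is PSPACE-complete as well. We ask whether it admits a similar bound, and we give a conditional answer for all 4096 fragments of HS (strict semantics, homogeneity assumption). If the dependence on the formula must be elementary, 896 fragments can be checked in linear time. Another 80, including $\mathsf{A\bar A\bar B\bar E}$, can be checked in quadratic time. This exponent is optimal, unless constant-depth circuits with boundedly many quantifier blocks can be evaluated exponentially faster than by exhaustive search. The remaining 3120 have no polynomial bound, unless P = NP. Both lower bounds persist if the dependence on the formula $\psi$ is a tower of height $o(|\psi|)$, whereas height $O(|\psi|)$ gives linear time for full HS. Unconditionally, no fragment in the last two groups has an elementary translation into the two-way $\mu$-calculus.

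*Keywords*—Interval Temporal Logic; Model Checking; Fine-Grained Complexity

## I. INTRODUCTION

The two inputs of a model checker usually have very different sizes: the Kripke structure $\mathcal K$ is huge and the formula $\psi$ is short. For this reason, the PSPACE-completeness of LTL matters less in practice than the bound $2^{O(|\psi|)}\cdot|\mathcal K|$ of Lichtenstein and Pnueli [16].

Interval temporal logics (ITLs) describe stretches of a computation rather than single states. The reference one is Halpern and Shoham's logic HS [14], whose twelve modalities correspond to Allen's relations [2]. In [18], Molinari et al. interpreted HS over the finite paths of a Kripke structure, under the homogeneity assumption, and gave a non-elementary model checking algorithm.

In [19], Molinari, Montanari, and Peron looked for better-behaved fragments. They proved that $\mathsf{A\bar A\bar B\bar E}$, which can move to an adjacent interval and extend the current one in both directions, is PSPACE-complete, and they noted that this matches LTL. In [5], Bozzelli et al. proved that $\mathsf{A\bar AB\bar B}$ and $\mathsf{A\bar AE\bar E}$ are PSPACE-complete too, and that $\mathsf{BE}$ is EXPSPACE-hard. Further fragments are treated in [3], [6]. In [8], Della Monica et al. showed that satisfiability of $\mathsf{BE}$ under homogeneity is in EXPSPACE. These complexity classes do not separate the cost of the structure from that of the formula. The automata construction of [4] runs in polynomial time for a fixed formula, but it depends on the formula non-elementarily.

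In [11], Frick and Grohe proved that, unless P = NP, monadic second-order logic on words cannot be checked in time elementary in the formula and polynomial in the word. Results of this kind for graphs appear in [12], [15]. In [13], Göller, Jung, and Lohrey proved non-elementary lower bounds for decomposing modal formulas over products of two structures. Our short formulas for comparing numbers adapt the iterated encodings of [11], [13].

In this paper, we determine how fast each HS fragment can be checked, as a function of $|\mathcal K|$, when the dependence on $|\psi|$ is elementary. For $\mathsf{A\bar A\bar B\bar E}$ there is a simple algorithm with running time $2^{O(|\psi|)}\cdot|\mathcal K|^2$. We prove that, under a weak hypothesis on satisfiability (Hypothesis Q below), lowering the exponent 2 by any constant costs a tower of exponentials whose height cannot be sublinear in $|\psi|$. A tower of linear height lowers the exponent all the way to 1. The fragment is also maximal: after adding any modality that shortens an interval, no exponent is attainable at elementary cost, unless P = NP. In contrast, every fragment that extends intervals in at most one direction can be checked in linear time at doubly exponential cost.

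Section II fixes the notation and the hypothesis. Section III states the classification. Section IV gives the algorithms, and Section V the lower bounds. The conclusions list the questions left open.

## II. PRELIMINARIES

### A. The logic HS over Kripke structures

We use the setting of [19].

*Definition 1:* A *finite Kripke structure* is a tuple $\mathcal K=(\mathcal{AP},W,\delta,\mu,w_0)$, with a finite set of states $W$, a left-total relation $\delta\subseteq W\times W$, a labelling $\mu:W\to2^{\mathcal{AP}}$, and an initial state $w_0$. Its size is $|\mathcal K|=|W|+|\delta|+\sum_w|\mu(w)|$. A *track* is a finite path $\rho$ with at least two states. Its first and last states are $\mathrm{fst}(\rho)$ and $\mathrm{lst}(\rho)$.

Formulas are built from proposition letters with Boolean connectives and modalities. The length $|\psi|$ is the number of symbols, each letter counting as one. A letter holds on a track iff it labels all its states (*homogeneity*). A track $\rho$ satisfies $\langle X\rangle\varphi$ iff $\varphi$ holds on some track $\rho'$ as in Table I.

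**Table I.** The primitive modalities.

| $X$ | Condition | $X$ | Condition |
|---|---|---|---|
| $A$ | $\mathrm{fst}(\rho')=\mathrm{lst}(\rho)$ | $\bar A$ | $\mathrm{lst}(\rho')=\mathrm{fst}(\rho)$ |
| $B$ | $\rho'$ is a proper prefix of $\rho$ | $\bar B$ | $\rho$ is a proper prefix of $\rho'$ |
| $E$ | $\rho'$ is a proper suffix of $\rho$ | $\bar E$ | $\rho$ is a proper suffix of $\rho'$ |

The other six modalities are
$$\langle L\rangle=\langle A\rangle\langle A\rangle,\qquad \langle D\rangle=\langle B\rangle\langle E\rangle,\qquad \langle O\rangle=\langle E\rangle\langle\bar B\rangle,$$
$$\langle\bar L\rangle=\langle\bar A\rangle\langle\bar A\rangle,\qquad \langle\bar D\rangle=\langle\bar B\rangle\langle\bar E\rangle,\qquad \langle\bar O\rangle=\langle B\rangle\langle\bar E\rangle.$$
A *fragment* $F$ is given by a subset of the twelve modalities. Its *model checking problem* asks whether $\mathcal K\models\psi$, that is, whether the $F$-formula $\psi$ holds on all tracks that start at $w_0$.

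The *mirror* of a formula or fragment exchanges $A$ with $\bar A$, $L$ with $\bar L$, $B$ with $E$, $\bar B$ with $\bar E$, and $O$ with $\bar O$. A track satisfies a formula iff its reversal satisfies the mirror formula in the structure with reversed edges.

### B. Running times

Algorithms are deterministic and run on a random access machine. Logarithms are binary. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, and let $\log^*m$ be the least $h$ with $\mathrm{tow}(h)\ge m$.

A non-decreasing function $g$ is *sub-tower* if $\log^*g(n)=o(n)$. Every elementary function is bounded by a sub-tower one. If $g$ is sub-tower and $c$ is a constant, then for all large $m$
$$g(c\log^*m)\le\mathrm{tow}(\log^*m-2)<\log m.\tag{1}$$

*Definition 2:* The *exponent* $e(F)$ is the infimum of the numbers $c$ such that model checking for $F$ is solvable in time $g(|\psi|)\cdot|\mathcal K|^c$ for some elementary $g$. It is $\infty$ if there is no such $c$.

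We always have $e(F)\ge1$, since deciding $\mathcal K\models p$ may require inspecting every state.

### C. The hypothesis

An instance of *$t$-QSAT* is a sentence $Q_1X_1\cdots Q_tX_t\;C$. Here $Q_i\in\{\exists,\forall\}$, the (possibly empty) blocks $X_i$ partition $N$ Boolean variables, and $C$ is an AND/OR/NOT circuit of unbounded fan-in and depth at most $t$. We write $s\ge N$ for the number of nodes and wires of $C$. The problem is to decide whether the sentence is true.

*Hypothesis Q:* For every $\varepsilon>0$ there is a $t$ such that $t$-QSAT cannot be solved in time $2^{(1-\varepsilon)N}s^{O(1)}$.

We do not assume the exponential time hypothesis or its strong form for bounded clause width, whose refutation has recently been announced (see [17]). Hypothesis Q follows from the hypothesis of Cygan et al. [7] that CNF-SAT with *unbounded* clause width has no $2^{(1-\varepsilon)N}s^{O(1)}$ algorithm, which is reported as open in [17].

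It also follows from the analogous hypothesis for Boolean formulas of polynomial size, of the kind advocated in [1]. Indeed, balancing a formula of size $N^c$ and cutting it into slices of depth $\frac12\log N$ gives an equivalent circuit of depth $O(c)$ and size $2^{O(\sqrt N)}$.

## III. THE GENERAL PICTURE

The exponent of a fragment depends only on how its modalities move the two ends of a track.

*Definition 3:* The modalities $\bar B,O,\bar D$ are *right-extending*, the modalities $\bar E,\bar O,\bar D$ are *left-extending*, and $B,E,D,O,\bar O$ are *shrinking*. A fragment is *two-sided* if it has a right-extending and a left-extending modality (possibly the same one). Otherwise it is *one-sided*.

*Theorem 1:* Full HS can be checked in time $\mathrm{tow}(O(|\psi|))\cdot|\mathcal K|$. Moreover, let $F$ be a fragment.

1. If $F$ is one-sided, it can be checked in time $2^{2^{O(|\psi|^2)}}\cdot|\mathcal K|$.
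2. If $F$ is two-sided and has no shrinking modality, it can be checked in time $2^{O(|\psi|)}\cdot|\mathcal K|^2$. Under Hypothesis Q, it cannot be checked in time $g(|\psi|)\cdot|\mathcal K|^{2-\varepsilon}$ with $g$ sub-tower and $\varepsilon>0$.
3. If $F$ is two-sided and has a shrinking modality, then, unless P = NP, it cannot be checked in time $g(|\psi|)\cdot|\mathcal K|^{O(1)}$ with $g$ sub-tower.

The theorem follows from Theorems 2–5 and is summarized in Table II. The lower bounds already hold for strongly connected structures.

**Table II.** Exponents of the HS fragments.

| Fragments | Number | Examples | $e(F)$ | Assumption |
|---|---|---|---|---|
| one-sided | $7\cdot2^7=896$ | $\mathsf{A\bar ABE\bar B}$, $\mathsf{A\bar ABE\bar E}$ | $1$ | none |
| two-sided, no shrinking | $5\cdot2^4=80$ | $\mathsf{\bar D}$, $\mathsf{\bar B\bar E}$, $\mathsf{A\bar A\bar B\bar E}$ | $2$ | Hypothesis Q |
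| two-sided, shrinking | $3120$ | $\mathsf{B\bar B\bar E}$, $\mathsf{D\bar D}$, $\mathsf{O\bar O}$ | $\infty$ | P ≠ NP |

This classification cuts across the one by combined complexity. Under Hypothesis Q, it separates $\mathsf{A\bar A\bar B\bar E}$ from the PSPACE-complete fragments $\mathsf{A\bar AB\bar B}$ and $\mathsf{A\bar AE\bar E}$. It even gives $\mathsf{A\bar A\bar B\bar E}$ a larger exponent than the EXPSPACE-hard fragment $\mathsf{BE}$.

The reason is that a two-sided formula can explore two separate parts of the structure, one with each end of the track. This lets it compare two numbers below $m$ with only $O(\log^*m)$ symbols. By (1), a sub-tower dependence on such a formula is negligible.

## IV. THE LINEAR AND QUADRATIC ALGORITHMS

In this section, formulas use only the six primitive modalities. Expanding the others at most doubles the length.

### A. Full HS and the one-sided fragments

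Let $\varphi_1,\dots,\varphi_n=\psi$ be the subformulas of $\psi$, each listed after its own subformulas. Let $b_j(\rho)\in\{0,1\}$ be the truth value of $\varphi_j$ on $\rho$. We summarize tracks by nested sets, in the spirit of the descriptors of [18] and the prefix bisimilarity of [3]. Unlike those, our summaries contain no states.

*Definition 4:* The *$j$-signature* $c_j(\rho)$ of a track is defined by $c_0(\rho)=()$ and
$$c_j(\rho)=\big(c_{j-1}(\rho),\,b_j(\rho),\,\Theta_j(\rho)\big).$$
If $\varphi_j$ has the form $\langle\bar E\rangle\varphi_i$, then $\Theta_j(\rho)$ is the set of values $c_{j-1}(\rho')$ over the tracks $\rho'$ that have $\rho$ as a proper suffix. Otherwise, it is the set of these values over the tracks $\rho'$ that are proper suffixes of $\rho$.

Note that $c_j(\rho)$ determines $b_1(\rho),\dots,b_j(\rho)$. Let $\kappa$ be the number of distinct $n$-signatures of tracks of $\mathcal K$. The *$j$-vertex* of $\rho$ is the pair $(\mathrm{lst}(\rho),c_j(\rho))$. The graph $G_j$ consists of all $j$-vertices, with an edge from the vertex of $\rho$ to that of each one-state extension $\rho v$.

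*Lemma 1:* For every $j$, the signature $c_j(\rho v)$ is a function $\tau_j(c_j(\rho),e)$ of $c_j(\rho)$ and the edge $e=(\mathrm{lst}(\rho),v)$. The graph $G_n$ can be built in time $(\kappa n)^{O(1)}\cdot|\mathcal K|$.

*Proof:* We identify an edge with a track of length 2. By induction on $j$, we compute $G_j$, the function $\tau_j$, and $c_j(e)$ for all edges $e$. The case $j=0$ is trivial.

Let $j>0$. By the inductive hypothesis, the non-empty paths of $G_{j-1}$ from the vertex of a track lead exactly to the vertices of its proper right extensions. Call a vertex *$i$-positive* if its signature has $b_i=1$. Let $e=(u,v)$ and $\mathrm{lst}(\rho)=u$.

The first components of $c_j(e)$ and $c_j(\rho v)$ are known by induction. For the third components, put $\Theta'=\{\tau_{j-1}(c,e)\mid c\in\Theta_j(\rho)\}$.

- If $\varphi_j=\langle\bar E\rangle\varphi_i$, then $\Theta_j(e)=\{\tau_{j-1}(c,e)\mid(u,c)\in G_{j-1}\}$ and $\Theta_j(\rho v)=\Theta'$.
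- Otherwise, $\Theta_j(e)=\emptyset$ and $\Theta_j(\rho v)=\Theta'\cup\{c_{j-1}(e)\}$.

It remains to find $b_j(\pi)$ for $\pi\in\{e,\rho v\}$.

- $\varphi_j=p$: $b_j(e)=1$ iff $p\in\mu(u)\cap\mu(v)$, and $b_j(\rho v)=1$ iff $b_j(\rho)=1$ and $p\in\mu(v)$.
- $\varphi_j$ is a Boolean combination: $b_j(\pi)$ is read off $c_{j-1}(\pi)$.
- $\varphi_j=\langle E\rangle\varphi_i$ or $\langle\bar E\rangle\varphi_i$: $b_j(\pi)=1$ iff some member of $\Theta_j(\pi)$ has $b_i=1$.
- $\varphi_j=\langle B\rangle\varphi_i$: $b_j(e)=0$ and $b_j(\rho v)=b_j(\rho)\vee b_i(\rho)$.
- $\varphi_j=\langle\bar B\rangle\varphi_i$: $b_j(\pi)=1$ iff a non-empty path of $G_{j-1}$ leads from the vertex of $\pi$ to an $i$-positive vertex.
- $\varphi_j=\langle A\rangle\varphi_i$: $b_j(\pi)=1$ iff a possibly empty path of $G_{j-1}$ leads from the vertex of some edge leaving $v$ to an $i$-positive vertex.
- $\varphi_j=\langle\bar A\rangle\varphi_i$: $b_j(e)=1$ iff $G_{j-1}$ has an $i$-positive vertex $(u,c)$, and $b_j(\rho v)=b_j(\rho)$.

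Thus $c_j(\rho v)$ depends only on $c_j(\rho)$ and $e$. The conditions in the last three cases are precomputed by one backward search and one scan of $G_{j-1}$. We then generate $G_j$ by a forward search from the vertices of the edges. Each graph has at most $\kappa|W|$ vertices and $\kappa|\delta|$ edges. If the signatures of each level are numbered as they are found, one evaluation of $\tau_j$ takes time $(\kappa n)^{O(1)}$. ∎

The second part of the next lemma adapts the type-counting argument of Etessami, Vardi, and Wilke for unary temporal logic [10]. For $\mathsf{BE}$, elementary bounds were first obtained in [8], by a different method.

*Lemma 2:* We have $\kappa\le\mathrm{tow}(2n)$. If $\langle\bar E\rangle$ does not occur in $\psi$, then $\kappa\le2^{2^{O(n^2)}}$.

*Proof:* If there are $k$ signatures at level $j-1$, there are at most $2k\cdot2^k\le2^{2^k}$ at level $j$. This gives the first bound.

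Now assume that $\langle\bar E\rangle$ does not occur. For a non-empty word $w$ over $\{0,1\}^n$, let $s_0(w)=()$. Let $s_j(w)$ consist of $s_{j-1}(w)$, the $j$-th bit of the first letter of $w$, and the set
$$\Theta_j(w)=\{s_{j-1}(w')\mid w'\text{ is a non-empty proper suffix of }w\}.$$
Then $c_j(\rho)=s_j(w)$, where $w$ lists the vectors $(b_1,\dots,b_n)$ of $\rho$ and of the tracks that are its proper suffixes, by decreasing length. So it suffices to count the values of $s_n$.

For $i<j$, the set $\Theta_i(w)$ is a projection of $\Theta_j(w)$. Hence $s_j(w)$ is determined by $\Theta_j(w)$ and the first $j$ bits of the first letter. Let $\nu_j$ be the largest number of values that $s_j$ takes on the non-empty suffixes of a single word. The sets $\Theta_j$ of these suffixes form a chain of subsets of a set with at most $\nu_{j-1}$ elements. Therefore $\nu_0=1$ and $\nu_j\le2^j(\nu_{j-1}+1)$, so $\nu_n\le2^{O(n^2)}$.

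Since $\Theta_n(aw)=\Theta_n(w)\cup\{s_{n-1}(w)\}$, the value $s_n(aw)$ is determined by the letter $a$ and $s_n(w)$. If two suffixes of a word have the same value, we can thus replace the longer by the shorter without changing the value of the word. Every value is therefore taken on a word of length at most $\nu_n$, and there are at most $2^{n(\nu_n+1)}$ such words. ∎

*Theorem 2:* Full HS can be checked in time $\mathrm{tow}(O(|\psi|))\cdot|\mathcal K|$, and every one-sided fragment in time $2^{2^{O(|\psi|^2)}}\cdot|\mathcal K|$.

*Proof:* We have $\mathcal K\models\psi$ iff all vertices of $G_n$ that are reachable from the vertices of the edges leaving $w_0$ are $n$-positive. Lemmas 1 and 2 give the bound for HS. They also give the bound for fragments with no left-extending modality, whose expanded formulas do not contain $\langle\bar E\rangle$.

If there is no right-extending modality, we build $G_n$ for the mirror formula and the reversed structure (the lemmas do not use left-totality). We then test whether all vertices $(w_0,c)$ are $n$-positive. ∎

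### B. The fragment $\mathsf{A\bar A\bar B\bar E}$

For this fragment it suffices to take the descriptor elements of [19] and to replace the set of internal states by the label of the track.

*Theorem 3:* Every fragment without shrinking modalities can be checked in time $2^{O(|\psi|)}\cdot|\mathcal K|^2$.

*Proof:* After expansion, $\psi$ belongs to $\mathsf{A\bar A\bar B\bar E}$. Associate with a track the triple $(u,P,v)$, where $u$ and $v$ are its first and last states and $P$ is the set of letters of $\psi$ that hold on it. Appending a state $v'$ gives the *right step* to $(u,P\cap\mu(v'),v')$, and *left steps* are symmetric. There are $O(2^{|\psi|}|W||\delta|)$ triples and steps. The triples of tracks are those reachable by right steps from the triples of edges, and we discard the others.

By induction, the truth of a subformula depends only on the triple. This is clear for letters and Boolean connectives. The formula $\langle\bar B\rangle\varphi$ (resp., $\langle\bar E\rangle\varphi$) holds iff one or more right (resp., left) steps lead to a triple satisfying $\varphi$. The formula $\langle A\rangle\varphi$ (resp., $\langle\bar A\rangle\varphi$) holds at $(u,P,v)$ iff $\varphi$ holds at a triple that starts with $v$ (resp., ends with $u$). Each subformula thus costs one graph search or scan. ∎

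## V. HARDNESS OF THE TWO-SIDED FRAGMENTS

Throughout this section, $F$ is a two-sided fragment. We first show that $F$ can move both ends of a track in a controlled way. We then use these moves to evaluate formulas about pairs, and we derive three lower bounds.

### A. Moving the two ends of a track

Let $H$ be a finite directed acyclic graph. A *zone* is a set $Z$ of vertices such that no non-empty path leads from $Z$ to $Z$. A path meets a zone at most once.

The graph $\hat H$ replaces each vertex $v$ by a path $v^-\to v^0\to v^+$, and each edge $u\to v$ by $u^+\to v^-$. For $i\in\{-,0,+\}$, we write $Z^i=\{v^i\mid v\in Z\}$. The structure $\mathcal K_H$ consists of $\hat H$ and one more state $z$, with edges to and from all other states. It is strongly connected. Its initial state will be chosen later.

For a set $Q$ of states of $\hat H$, the letter $p_Q$ labels the states of $\hat H$ outside $Q$. No letter labels $z$. We keep only the letters that occur in the formula to be checked. For $Q=Z^i$, with $Z$ a zone, let
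$$\mathit{first}(Q)=\neg p_Q\wedge p_{\mathrm{pre}(Q)},\qquad \mathit{last}(Q)=\neg p_Q\wedge p_{\mathrm{post}(Q)},$$
where $\mathrm{pre}(Q)$ and $\mathrm{post}(Q)$ are the sets of immediate predecessors and successors of $Q$ in $\hat H$.

A track satisfies $\mathit{first}(Q)$ iff it is a path of $\hat H$ that starts in $Q$. Indeed, the formula says that the track avoids $z$ and $\mathrm{pre}(Q)$ but meets $Q$, which can only happen at its first state. Conversely, a path of $\hat H$ that starts in $Q$ avoids $\mathrm{pre}(Q)$, because $Z$ is a zone. Symmetrically, $\mathit{last}(Q)$ defines the paths of $\hat H$ that end in $Q$.

Let $\pi=v_1\cdots v_k$, with $k\ge2$, be a path of $H$. A track *represents* $\pi$ if it follows $\pi$ in $\hat H$ from one of the three copies of $v_1$ to $v_k^0$. We write $[\pi]$ for the representative that starts at $v_1^0$.

*Lemma 3:* For all zones $Y,Z,Z'$ and every $F$-formula $\varphi$, there is an $F$-formula $\mathrm{Ext}(Y,Z,Z',\varphi)$ of length $|\varphi|+O(1)$ with the following property. Let $\rho$ represent a path $\pi$ that ends in $Y$, does not start in $Z$, and does not end in $Z'$. Then $\rho\models\mathrm{Ext}(Y,Z,Z',\varphi)$ iff $[\pi']\models\varphi$ for some path $\pi'$ from $Z$ to $Z'$ that properly extends $\pi$ on both sides.

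*Proof:* Let $\varphi'=\mathit{first}(Z^0)\wedge\mathit{last}(Z'^0)\wedge\varphi$. By the assumptions on $\pi$, the paths of $\hat H$ from $Z^0$ to $Z'^0$ that contain $\rho$ are exactly the tracks $[\pi']$ in the statement. So if $\bar D\in F$, we take $\langle\bar D\rangle\varphi'$.

Otherwise, $F$ contains some $X\in\{\bar E,\bar O\}$ and some $X'\in\{\bar B,O\}$. We take
$$\langle X\rangle\big(\mathit{first}(Z^i)\wedge\mathit{last}(Y^j)\wedge\langle X'\rangle\varphi'\big).$$
Here $j$ is $0$ if $X=\bar E$ and $-$ if $X=\bar O$, while $i$ is $0$ if $X'=\bar B$ and $-$ if $X'=O$.

Let $v$ be the last vertex of $\pi$. The first step extends the track to the left, within $\hat H$, up to a state $u^i$ with $u\in Z$. If $X=\bar O$, it also removes the final state $v^0$ and nothing else, since $v^-$ is the only state of $\rho$ in $Y^-$. This removal is possible because $\rho$ has at least three states.

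The second step extends the track to the right, within $\hat H$, up to $Z'^0$. This restores $v^0$ if it was removed, as $v^0$ is the only successor of $v^-$ in $\hat H$. If $X'=O$, the step also removes the initial state $u^-$ and nothing else, since $u^0$ is the only state of the track in $Z^0$. Hence the two steps together reach exactly the tracks $[\pi']$. ∎

### B. Pair formulas

*Definition 5:* The *pair formulas* over a finite set $U$ are given by
$$\alpha::=\top\mid\neg\alpha\mid\alpha\wedge\alpha\mid\langle R,S\rangle\alpha,\qquad R,S\subseteq U\times U.$$
They are evaluated on pairs in $U\times U$. We have $(x,y)\models\langle R,S\rangle\alpha$ iff $(x',y')\models\alpha$ for some $(x,x')\in R$ and $(y,y')\in S$. The *length* $|\alpha|$ counts each $\langle R,S\rangle$ as one symbol. The *weight* of $\alpha$ is the sum of $|R|+|S|$ over all occurrences of modalities.

We now move the relations into the graph, so that only the length of $\alpha$ contributes to the HS formula. Suppose that $H$ has disjoint zones $\Lambda=\{\lambda_x\mid x\in U_0\}$ and $\Gamma=\{\gamma_y\mid y\in U_0\}$, where $U_0\subseteq U$. We *attach* $\alpha$ to $(\Lambda,\Gamma)$ as follows.

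For each occurrence $o$ of a modality $\langle R,S\rangle$ in $\alpha$, we add the vertices
$$\Lambda_o=\{\lambda_{o,x'}\mid x'\in\mathrm{range}(R)\},\qquad\Gamma_o=\{\gamma_{o,y'}\mid y'\in\mathrm{range}(S)\}.$$
Let $o'$ be the closest occurrence that encloses $o$. If there is none, the vertices and sets indexed by $o'$ are those of $\Lambda$ and $\Gamma$. We add the edges
$$\lambda_{o,x'}\to\lambda_{o',x}\ \text{ for }(x,x')\in R,\qquad\gamma_{o',y}\to\gamma_{o,y'}\ \text{ for }(y,y')\in S,$$
whenever both endpoints exist.

The number of new vertices and edges is linear in the weight of $\alpha$. A path of the enlarged graph visits new $\lambda$-vertices in order of decreasing nesting depth, then old vertices, and then new $\gamma$-vertices in order of increasing depth. So the graph is acyclic, old zones remain zones, and all $\Lambda_o$ and $\Gamma_o$ are zones.

The $F$-formula $\alpha^*$ is obtained by keeping the Boolean structure of $\alpha$ and translating each occurrence $o$ by
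$$(\langle R,S\rangle\beta)^*=\mathrm{Ext}(\Gamma_{o'},\Lambda_o,\Gamma_o,\beta^*).$$
Its length is $O(|\alpha|)$.

*Lemma 4:* For every path $\pi$ from $\lambda_x$ to $\gamma_y$, we have $[\pi]\models\alpha^*$ iff $(x,y)\models\alpha$. This remains true if further pair formulas are attached to other zones of the original graph.

*Proof:* We prove by structural induction that the equivalence holds for each subformula and each path $\pi$ from $\lambda_{o',x}$ to $\gamma_{o',y}$, where $o'$ is the closest occurrence enclosing the subformula. The Boolean cases are immediate.

Consider $\langle R,S\rangle\beta$, with occurrence $o$. All successors of $\Lambda_o$ lie in the zone $\Lambda_{o'}$, and all predecessors of $\Gamma_o$ lie in the zone $\Gamma_{o'}$. Further attachments do not change this. Hence the extensions of $\pi$ that lead from $\Lambda_o$ to $\Gamma_o$ are exactly the paths $\lambda_{o,x'}\,\pi\,\gamma_{o,y'}$ with $(x,x')\in R$ and $(y,y')\in S$. Lemma 3 and the inductive hypothesis conclude the proof. ∎

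*Lemma 5:* Let $m\ge2$ and $U\supseteq\{0,\dots,m-1\}$. One can construct, in time polynomial in $m$, a pair formula $\mathit{eq}_m$ of length $O(\log^*m)$ such that, for all $x,y<m$, we have $(x,y)\models\mathit{eq}_m$ iff $x=y$.

*Proof:* For $m\le8$, take $\bigvee_{a<m}\langle\{(a,a)\},\{(a,a)\}\rangle\top$. For $m>8$, let $k=\lceil\log m\rceil$, so that $2k<m$. Writing $x_i$ for the $i$-th bit of $x$, put
$$R=\{(x,\,2i+x_i)\mid x<m,\ i<k\},\qquad S=\{(y,\,2i+1-y_i)\mid y<m,\ i<k\}.$$
Then $x\ne y$ iff some $R$-successor of $x$ equals some $S$-successor of $y$. So we take $\mathit{eq}_m=\neg\langle R,S\rangle\,\mathit{eq}_{2k}$. For large $m$, two steps of this recursion bring the index below $\log m$, so its depth is $O(\log^*m)$. ∎

### C. The quadratic lower bound

The reduction splits the variables into two halves and lists the assignments of each half, as in [21]. The left end of the track holds one half and the right end the other. The formula $\mathit{eq}$ keeps both ends at the same node of the circuit.

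*Theorem 4:* Suppose that a two-sided fragment can be checked in time $g(|\psi|)\cdot|\mathcal K|^{2-\varepsilon}$, where $g$ is sub-tower and $0<\varepsilon\le1$. Then, for every $t$, the problem $t$-QSAT can be solved in time $2^{(1-\varepsilon/2)N}s^{O(1)}$. In particular, Hypothesis Q fails.

*Proof:* Fix $t$ and an instance $Q_1X_1\cdots Q_tX_t\;C$. Rewrite $C$ as a circuit of depth at most $2t$ and size $O(s)$ in which every gate is a NOR gate with at least one input. Number its nodes, including the variables, by $0,\dots,m-1$. Split the variables into sets $X'$ and $X''$ with at most $\lceil N/2\rceil$ elements each. A *half assignment* is an assignment to $X'$ or to $X''$.

The set $U$ contains the following elements:

- the numbers below $m$;
- the pairs $(a,v)$ of a half assignment and a node;
- for $0\le i\le t$, the assignments to $X'\cap(X_1\cup\dots\cup X_i)$ and those to $X''\cap(X_1\cup\dots\cup X_i)$.

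Let $R_i$ relate each assignment to $X'\cap(X_1\cup\dots\cup X_{i-1})$ to its extensions to $X'\cap(X_1\cup\dots\cup X_i)$. Define $S_i$ in the same way for $X''$. With $a$ ranging over half assignments, put
$$\begin{aligned}
\mathit{Out}&=\{(a,(a,v))\mid v\text{ is the output node}\},\\
\mathit{In}&=\{((a,v),(a,v'))\mid v'\text{ is an input of the gate }v\},\\
\mathit{Num}&=\{((a,v),v)\mid v<m\},\\
T&=\{((a,v),(a,v))\mid v\text{ is a variable that }a\text{ does not set to }0\}.
\end{aligned}$$
Define $\mathit{val}_0=\langle T,T\rangle\top$ and
$$\mathit{val}_{i+1}=\mathit{val}_0\vee\Big(\langle\mathit{In},\mathit{In}\rangle\top\wedge\neg\langle\mathit{In},\mathit{In}\rangle\big(\langle\mathit{Num},\mathit{Num}\rangle\mathit{eq}_m\wedge\mathit{val}_i\big)\Big).$$

Let $a$ and $b$ be assignments to $X'$ and $X''$, and let $v$ be a node of depth at most $i$. We claim that $((a,v),(b,v))\models\mathit{val}_i$ iff $v$ evaluates to 1 under $a\cup b$.

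- If $v$ is a variable, it has no inputs, so $\mathit{val}_i$ agrees with $\mathit{val}_0$. The latter says that neither $a$ nor $b$ sets $v$ to 0.
- If $v$ is a gate, then $\mathit{val}_0$ fails and $\langle\mathit{In},\mathit{In}\rangle\top$ holds. The test $\mathit{eq}_m$ forces both components to move to the same input of $v$. By induction on $i$, the formula says that no input of $v$ evaluates to 1.

Let $\alpha=M_1\cdots M_t\,\langle\mathit{Out},\mathit{Out}\rangle\mathit{val}_{2t}$, where $M_i$ is $\langle R_i,S_i\rangle$ if $Q_i=\exists$, and $\neg\langle R_i,S_i\rangle\neg$ otherwise. By the claim, the instance is true iff $(\emptyset,\emptyset)\models\alpha$, where $\emptyset$ is the empty assignment. The length of $\alpha$ is $O(t\log^*s)$ and its weight is $2^{N/2}s^{O(1)}$.

Take the graph with the single edge $\lambda_\emptyset\to\gamma_\emptyset$, attach $\alpha$ to it, and call the result $H$. Let $\lambda_\emptyset^0$ be the initial state of $\mathcal K_H$, and let $\psi=\mathit{last}(\{\gamma_\emptyset^0\})\to\alpha^*$. The only initial track that satisfies the antecedent is $[\lambda_\emptyset\gamma_\emptyset]$. By Lemma 4, $\mathcal K_H\models\psi$ iff the instance is true.

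The structure has size $2^{N/2}s^{O(1)}$ and can be built within the same time bound. As $t$ is fixed, (1) gives $g(|\psi|)=O(\log s)$. The total time is therefore $2^{(2-\varepsilon)N/2}s^{O(1)}$. ∎

### D. Adding a shrinking modality

As in the coNP-hardness proof of [19], a track chooses a truth assignment by crossing a ladder with two vertices per variable. There, the assignment is read with one proposition letter per variable. Here, a shrinking modality moves one end of the track onto the ladder, and $\mathit{eq}$ identifies the vertex it has reached.

*Theorem 5:* Let $F$ be two-sided and contain a shrinking modality. There is a polynomial-time reduction from CNF-SAT to model checking for $F$ that maps instances with $N$ variables to formulas of length $O(\log^*N)$. Hence, if $F$ can be checked in time $g(|\psi|)\cdot|\mathcal K|^{O(1)}$ with $g$ sub-tower, then P = NP.

*Proof:* Assume first that $F$ contains some $V\in\{D,E,O\}$. Put $k=1$ if $V=D$, $k=2$ if $V=E$, and $k=3$ if $V=O$.

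Let the instance have variables $x_1,\dots,x_N$ and clauses $C_1,\dots,C_M$. We identify the literals $\ell$ with the numbers below $2N$, and write $\bar\ell$ for the complement of $\ell$. Consider the acyclic graph with the following edges:

- $u_3\to u_2\to u_1$ and $u_0\to r_0\to r_1$;
- $u_1\to a_\ell$ for the literals $\ell$ of $x_1$, and $a_\ell\to u_0$ for those of $x_N$;
- $a_\ell\to a_{\ell'}$ for the literals $\ell$ of $x_i$ and $\ell'$ of $x_{i+1}$, where $i<N$;
- $r_1\to q_j$ for $1\le j\le M$, and $q_j\to d_{1,\ell}$ for $\ell\in C_j$;
- $d_{1,\ell}\to d_{2,\ell}\to d_{3,\ell}$ for all $\ell$;
- $\lambda_\ell\to a_\ell$, $\ \lambda'_\ell\to a_\ell$, $\ d_{3,\ell}\to\gamma_\ell$, and $d_{3,\ell}\to\gamma'_{\bar\ell}$ for all $\ell$.

All singletons are zones. So are $\mathit{Cl}=\{q_1,\dots,q_M\}$, each $\Delta_i=\{d_{i,\ell}\mid\ell<2N\}$, and the sets $\Lambda,\Lambda',\Gamma,\Gamma'$ of the vertices $\lambda_\ell,\lambda'_\ell,\gamma_\ell,\gamma'_\ell$. We obtain $H$ by attaching one copy of $\mathit{eq}_{2N}$ to $(\Lambda,\Gamma)$ and one to $(\Lambda',\Gamma')$. Let $\eta$ and $\eta'$ be their translations, and define
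$$\chi=\mathrm{Ext}(\Delta_k,\Lambda,\Gamma,\eta)\wedge\neg\mathrm{Ext}(\Delta_k,\Lambda',\Gamma',\eta').$$

Suppose that a track represents a path from $v$ to $d_{k,\ell}$, where $v$ is a $u$-vertex or an $a$-vertex. By Lemmas 3–5, the track satisfies $\chi$ iff $v$ is reachable, by a possibly empty path, from $a_\ell$ but not from $a_{\bar\ell}$. These two vertices have the same successors, and neither is reachable from the other. So $\chi$ holds iff $v=a_\ell$.

Next, let
$$\mathit{lit}=\langle V\rangle\big(\mathit{last}(\Delta_k^0)\wedge\neg p_{\{u_0^0\}}\wedge\chi\big),$$
and consider a path
$$\pi=u_3\,u_2\,u_1\,a_{\ell_1}\cdots a_{\ell_N}\,u_0\,r_0\,r_1\,q_j\,d_{1,\ell}\,d_{2,\ell}.$$
Take a track that $\langle V\rangle$ reaches from $[\pi]$ and that satisfies the first two conjuncts. It lies in $\hat H$, starts at a state of $[\pi]$, contains $u_0^0$, and ends at $d_{k,\ell}^0$. So it represents a path to $d_{k,\ell}$ from one of the vertices of $\pi$ between $u_3$ and $u_0$. By the choice of $k$, each $a_{\ell_i}$ arises as such a starting vertex. Therefore $[\pi]\models\mathit{lit}$ iff $\ell\in\{\ell_1,\dots,\ell_N\}$.

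Finally, let
$$\varphi=\mathrm{Ext}\Big(\{r_0\},\{u_1\},\{r_1\},\ \neg\mathrm{Ext}\big(\{r_1\},\{u_2\},\mathit{Cl},\ \neg\mathrm{Ext}(\mathit{Cl},\{u_3\},\Delta_2,\mathit{lit})\big)\Big).$$
On $[u_0r_0]$, the three extensions choose an assignment, a clause, and a literal of that clause. Hence $[u_0r_0]\models\varphi$ iff some assignment makes a literal of every clause true. We take $u_0^0$ as the initial state and
$$\psi=\big(\mathit{first}(\{u_0^0\})\wedge\mathit{last}(\{r_0^0\})\big)\to\varphi.$$
Only $[u_0r_0]$ satisfies the antecedent, so $\mathcal K_H\models\psi$ iff the instance is satisfiable. The construction takes polynomial time, and $|\psi|=O(\log^*N)$.

If $F$ contains none of $D,E,O$, it contains $B$ or $\bar O$. Its mirror is then two-sided and contains $E$ or $O$. We apply the construction to the mirror, reverse all edges, mirror $\psi$, and take $r_0^0$ as the initial state. The reversed structure is strongly connected, hence left-total, and the only track that satisfies the antecedent is again initial.

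The last statement of the theorem follows from (1). ∎

### E. An unconditional bound on translations

A natural way to obtain a linear-time algorithm is to translate the interval formula into a point-based logic. We show, with no hypothesis, that this cannot be done at elementary cost, even if the target is the two-way $\mu$-calculus [20].

We use the following standard facts [9], [20]. A sentence $\theta$ of length $n$ holds at a state $w$ iff Verifier wins the evaluation game from $(w,\theta)$. This is a parity game whose positions are pairs of a state and a subformula. A move keeps the state or follows an edge in either direction. There are $O(n)$ priorities, which depend only on the subformula. The winner has a positional winning strategy. The proof below summarizes such a strategy by its detours, as in [20].

*Theorem 6:* Let $F$ be two-sided. For every $h\ge1$ there is an $F$-formula $\psi$ of length $O(h)$ with the following property. If a two-way $\mu$-calculus sentence holds at the initial state of exactly those finite Kripke structures that model $\psi$, then its length is $\Omega(\mathrm{tow}(h-1)^{1/3})$.

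*Proof:* Let $m=\mathrm{tow}(h)$. For $x,y<m$, take the graph with zones $\Lambda$ and $\Gamma$ indexed by the numbers below $m$, two more vertices $u$ and $r$, and the edges $\lambda_x\to u\to r\to\gamma_y$. Attach $\mathit{eq}_m$, and let $\mathcal K_{x,y}$ be the resulting structure, with initial state $u^0$. Put
$$\psi=\mathit{last}(\{r^0\})\to\mathrm{Ext}(\{r\},\Lambda,\Gamma,\mathit{eq}_m^*).$$
The states, the labelling, and $\psi$ do not depend on $x$ and $y$. By Lemmas 3–5, $\mathcal K_{x,y}\models\psi$ iff $x=y$.

Call $u^0$ and $z$ *boundary* states, call $u^-$ and the copies of all $\lambda$-vertices *left* states, and call the others *right* states. Positions are classified by their states. No edge joins a left state and a right state. The edges at left states depend only on $x$, and all other edges only on $y$.

Let $\theta$ be a sentence of length $n$ as in the statement. For each $x$, fix a positional strategy $f_x$ that wins from $(u^0,\theta)$ on $\mathcal K_{x,x}$. A *segment* is a part of a play that starts at a boundary position and runs up to the next one, if there is one. The *summary* of $f_x$ records:

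- the set $P$ of boundary positions visited by plays that follow $f_x$;
- the positions of Verifier in $P$ from which $f_x$ moves to a left position;
- the triples $(p,i,q)$ such that some segment following $f_x$ leads from $p\in P$ to $q\in P$ with highest priority $i$.

There are $2^{O(n^3)}$ summaries. Suppose that $f_x$ and $f_y$ have the same one. On $\mathcal K_{x,y}$, let Verifier follow $f_x$ at left positions and at the positions recorded in the second item, and $f_y$ elsewhere. By induction, every segment of a resulting play starts in $P$, and it either follows $f_x$ on $\mathcal K_{x,x}$ or follows $f_y$ on $\mathcal K_{y,y}$.

If the play visits the boundary finitely often, its part from the last visit on is the tail of a play that follows $f_x$ or $f_y$, so Verifier wins. Otherwise, replace each segment by one that follows $f_x$ and has the same triple. This gives a play that follows $f_x$ and has the same highest recurring priority, so Verifier wins again.

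Thus $\theta$ holds on $\mathcal K_{x,y}$, which forces $x=y$. The $m$ summaries are therefore distinct, and $n^3=\Omega(\log m)$. ∎

## VI. CONCLUSIONS

We classified all HS fragments by the best exponent in the size of the structure that is compatible with an elementary dependence on the formula. It is 1 for the one-sided fragments. Under Hypothesis Q, it is 2 for $\mathsf{A\bar A\bar B\bar E}$ and the other two-sided fragments without shrinking modalities. Unless P = NP, it is infinite for all the others. Under Hypothesis Q, the parallel with LTL drawn in [19] thus does not extend from combined complexity to the bound of Lichtenstein and Pnueli.

Three questions remain open. Our time lower bounds are conditional, and we know no unconditional superlinear one for $\mathsf{A\bar A\bar B\bar E}$. Our reductions use a slowly growing number of proposition letters, and we have not determined which fragments keep their exponent over a fixed set of letters. Finally, the doubly exponential factor of Theorem 2 cannot be made singly exponential for $\mathsf{BE}$ unless EXPTIME = EXPSPACE, by [5]. It would be interesting to know exactly which one-sided fragments admit a singly exponential factor.
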